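# Vanishing Noise Limits Stochastic Gradient for Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the gradient bandit algorithm with a *constant* step size can be improved by changing its gradient estimator. Mei et al. (2023) traced its global convergence to a growth condition: the second moment of the stochastic gradient is $O(q)$, where $q$ is the distance to the nearest deterministic policy. We prove two sharp results about this condition.

First, it excludes strong exploration. Over *all* unbiased estimators with second moment at most $\rho q^\alpha$, $0\le\alpha\le1$, the best regret that can be guaranteed on every fixed instance is $(T/\rho)^{1/(2-\alpha)}$, up to arbitrarily small powers of $T$. The growth condition therefore forces nearly linear regret, and bounded variance forces nearly $\sqrt T$.

Second, the condition can hardly be weakened. A second moment of $O(q\,h(\log(1/q)))$ guarantees almost sure global convergence if and only if $\int^\infty h(z)z^{-2}dz<\infty$. The worst-case expected sub-optimality is of order $\min\{1,h(\log t)/\log t\}$, so the growth condition alone gives the rate $1/\log t$ and nothing better. All results hold for every constant step size and, with one stated exception, every number of actions.

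## 1. Introduction

The gradient bandit algorithm (Sutton & Barto, 2018, Section 2.8) runs stochastic gradient ascent on the expected reward of a softmax policy. Mei et al. (2023) proved that it finds the optimal action almost surely with a small constant step size. Their key observation was that the noise vanishes with the gradient, a growth condition in the spirit of Schmidt & Le Roux (2013). They asked for a better adaptive baseline, and for a modification with "strong" exploration, meaning optimal finite-time rates. Baselines, control variates and injected noise all replace one unbiased estimator by another, which leads to the following question.

> *What can the best unbiased estimator achieve, and what can the worst one destroy, given how fast its noise vanishes?*

| Reference | Estimator | Step size | Result |
|---|---|---|---|
| Mei et al. (2023) | standard, bounded baselines | small | almost sure convergence |
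| Mei et al. (2024) | standard | any | almost sure convergence |
| Baudry et al. (2025) | standard | large relative to the gap | polynomial regret |
| Lattimore (2026b), Jia & Ouyang (2026) | standard | tuned to the gaps | regret $O(\log T/\eta)$ |
| **This paper** | **any with noise $\rho q^\alpha$** | **any** | **optimal regret $(T/\rho)^{1/(2-\alpha)}$, up to $T^\varepsilon$** |
| **This paper** | **any with noise $O(q\,h(\log\frac1q))$** | **any** | **exact convergence test and worst-case rate** |

*Table 1. Results for constant step sizes. "Noise" is the conditional second moment of an unbiased estimator.*

Later work has mostly fixed the estimator and varied the step size. Mei et al. (2024) and Robertson et al. (2025) proved convergence for arbitrary constant step sizes. Baudry et al. (2025), whose lower bound is the closest to ours, showed that the standard estimator has polynomial regret when the step size is too large for the gap. They also found a flaw in the proof of the $O(1/t)$ rate of Mei et al. (2023). Lattimore (2026a,b) and Jia & Ouyang (2026) obtained further regret bounds, including for a diffusion limit. For the *natural* policy gradient, Chung et al. (2021) showed that a baseline can decide whether the method converges.

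We fix the step size and vary the estimator. There are two main contributions.

- We find the optimal regret exponent over all unbiased estimators. The lower bound allows unlimited memory, randomization, unbounded updates and knowledge of the horizon. It answers the question of strong exploration negatively for every estimator of bounded variance.
- We find the exact boundary of the growth conditions that guarantee global convergence, and the exact rate they guarantee.

Sections 2 and 3 give the setting and a basic decomposition. Section 4 presents the technical findings, Section 5 the main theorems, and Section 6 their meaning for baselines. Section 7 concludes, and the appendices contain the proofs.

## 2. Gradient Bandit Algorithms with General Estimators

There are $K\ge2$ actions with mean rewards $r\in\mathbb R^K$. We keep the assumption of Mei et al. (2023).

**Assumption 2.1 (No ties).** The entries of $r$ are distinct.

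Label the optimal action $1$. Let $\Delta$ and $D$ be the smallest and largest values of $|r(a)-r(b)|$ over $a\ne b$. For $\pi=\mathrm{softmax}(\theta)$, the gradient of $\pi^\top r$ has entries
$$\nabla(\theta)(a)=\pi(a)\big(r(a)-\pi^\top r\big)=\sum_b\pi(a)\pi(b)\big(r(a)-r(b)\big).\tag{1}$$
We study iterations with a deterministic start $\theta_1$, a constant $\eta>0$, and
$$\theta_{t+1}=\theta_t+\eta g_t,\qquad \mathbb E_t[g_t]=\nabla(\theta_t).\tag{2}$$
Here $\mathbb E_t$ and $\mathbb P_t$ condition on the history before round $t$. Write
$$\pi_t=\mathrm{softmax}(\theta_t),\quad q_t=1-\max_a\pi_t(a),\quad z_t=\log(1/q_t),\quad \mathrm{gap}_t=r(1)-\pi_t^\top r,$$
and $\mathrm{Reg}_T=\mathbb E\sum_{t\le T}\mathrm{gap}_t$. Centering $\theta_1$ and $g_t$ preserves the policies and (2), and does not increase $\|g_t\|_2$. We therefore assume $\sum_a\theta_t(a)=0$.

The gradient bandit algorithm draws $a_t\sim\pi_t$, observes a reward $R_t$, and uses
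$$g_t=(R_t-B_t)(e_{a_t}-\pi_t).\tag{3}$$
The baseline $B_t$ is independent of $(a_t,R_t)$ given the history. We call the case $B_t=0$ the *standard* estimator.

**Proposition 2.2.** We have $\mathbb E_t\|e_{a_t}-\pi_t\|_2^2\le2q_t$, $\|\nabla(\theta_t)\|_1\le2Dq_t$, and
$$r^\top\nabla(\theta_t)=\sum_{a<b}\pi_t(a)\pi_t(b)(r(a)-r(b))^2\ge\Delta^2q_t/K .$$

*Proof.* The first quantity equals $\sum_{a\ne b}\pi_t(a)\pi_t(b)=1-\|\pi_t\|_2^2\le2q_t$. With (1), this gives the second bound. For the third, keep the pairs containing the most probable action, whose probability is at least $1/K$. ∎

So $q_t$ is comparable to the gradient norm, and the growth condition of Mei et al. (2023, Lemma 4.3) reads $\mathbb E_t\|g_t\|_2^2=O(q_t)$. We relax it on two scales.

**Definition 2.3 (Profile).** A *profile* is a nondecreasing function $h:[0,\infty)\to[1,\infty)$ with $\sup_z h(2z)/h(z)<\infty$. An estimator *has profile $h$* if it satisfies (2) and $\mathbb E_t\|g_t\|_2^2\le\rho\,q_th(z_t)$ for some constant $\rho$.

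**Definition 2.4 (Rule).** Consider Bernoulli rewards with $r\in(0,1)^K$, and $\theta_1=0$. A *rule* draws $a_t\sim\pi_t$, observes $R_t$, and computes $g_t$ from all observations so far and its own randomness. It may depend on the horizon $T$. It is an *$(\alpha,\rho)$-rule* if, on every Bernoulli instance, it satisfies (2) and $\mathbb E_t\|g_t\|_2^2\le\rho q_t^\alpha$.

The standard estimator is a $(1,2)$-rule. The case $\alpha=0$ is the usual assumption of bounded variance.

## 3. Preliminary Analysis

Mei et al. (2023) show that the expected reward increases at every step. That argument needs small bounded updates, which we do not have. We instead split the iterate into accumulated gradients and accumulated noise:
$$\theta_t=x_t+M_t,\qquad x_t=\eta\sum_{s<t}\nabla(\theta_s),\qquad m_t=\max_{s\le t}\|M_s\|_\infty .$$
The process $M_t$ is a martingale started at $\theta_1$. The difficulty is that an error of size $m$ in the logits changes the probabilities, and hence later gradients, by a factor $e^{\Theta(m)}$.

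## 4. New Analysis: What Noise Can and Cannot Do

### 4.1 Stability: The Logits Follow a Ray

Our first finding is deterministic. Although the errors feed back exponentially, their total effect on the logits is linear, uniformly over time. Let $v=e_1-\frac1K\mathbf 1$.

**Lemma 4.1 (Stability).** There is $C_1=C_1(K,r,\eta)\ge1$ such that, on every sample path and for all $t\ge1$,
$$\max\{\|x_t-v\log t\|_\infty,\ \|\theta_t-v\log t\|_\infty\}\le C_1(1+m_t).$$

It follows that $\sum_{s<t}q_s=O(1+\log t+m_t)$. Under a growth condition, $t$ rounds thus carry only about $\log t$ rounds' worth of noise.

**Lemma 4.2 (Cumulative noise).** There is $C_2=C_2(K,r,\eta)$ with the following property. Suppose $\mathbb E_t\|g_t\|_2^2\le q_tH(z_t)$ for a nondecreasing $H$. For $\varepsilon\in(0,1]$ and $\log t\ge\max\{1,2\|\theta_1\|_\infty/\varepsilon\}$,
$$\mathbb P(m_t>\varepsilon\log t)\le \frac{C_2H(C_2\log t)}{\varepsilon^2\log t}.$$

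### 4.2 Unbiasedness: Reward Noise Cannot Be Removed

Our second finding is that every rule responds to the current reward exactly as the standard estimator does, however much it has already learned.

**Lemma 4.3.** For an $(\alpha,\rho)$-rule, let $G_t(a,y)$ be the conditional mean of $g_t$ given the history, $a_t=a$ and $R_t=y$. Then almost surely $G_t(a,1)-G_t(a,0)=e_a-\pi_t$ for all $a$.

A rule can still add a martingale of its choice. A martingale can move in a chosen direction with high probability, but only by risking a long move the other way. The noise bound sets the price of this exchange.

## 5. New Limits on Global Convergence

Throughout this section, $K\ge2$ and $\eta>0$ are arbitrary.

### 5.1 Asymptotic Global Convergence

**Theorem 5.1 (Integral test).** Let $h$ be a profile.

**(a)** If $\int_1^\infty h(z)z^{-2}dz<\infty$, then every estimator with profile $h$ satisfies $\theta_t/\log t\to v$ almost surely. In particular, $\pi_t(a)=t^{-1+o(1)}$ for every $a\ne1$.

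**(b)** If the integral diverges, then on every instance with bounded rewards there is a baseline for which (3) has profile $h$ and, from every $\theta_1$, $\liminf_t\pi_t(1)=0$ almost surely.

Put $z=\log(1/q)$. The growth condition can be relaxed by a factor $z/(\log z)^{1+\varepsilon}$. It cannot be relaxed by a factor $z/\log z$, however small the step size. The test is Kolmogorov's criterion for the strong law of large numbers, applied on the clock $\log t$. Lemma 4.1 is what makes that clock available.

### 5.2 Convergence Rate

**Theorem 5.2 (Worst-case rate).** Let $h$ be a profile.

**(a)** Every estimator with profile $h$ has $\mathbb E[\mathrm{gap}_t]=O(h(\log t)/\log t)$.

**(b)** On every instance with bounded rewards, there is a baseline for which (3) has profile $h$ and $\mathbb E[\mathrm{gap}_t]=\Omega(\min\{1,h(\log t)/\log t\})$.

For $h=1$ the rate is $1/\log t$, although almost every path converges at the rate $t^{-1+o(1)}$. Nearly the same happens to the unmodified algorithm.

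**Proposition 5.3.** Let $R_t=r(a_t)+\zeta_t$, where the $\zeta_t$ are i.i.d. and symmetric, with $\mathbb P(\zeta_t\ge y)=y^{-\beta}/2$ for $y\ge1$ and some $\beta>2$. The standard estimator then has profile $h=1$, and $\mathbb E[\mathrm{gap}_t]=\Omega((\log t)^{1-\beta})$.

These examples lie outside the bounded setting of Mei et al. (2023, Theorem 5.5). They show that no polynomial rate follows from unbiasedness, the growth condition and a small step size alone.

### 5.3 Regret

We now turn from the worst estimator to the best one.

**Theorem 5.4 (Lower bound).** There is $c_0=c_0(K,\eta)>0$ with the following property. Let $\varepsilon\in(0,1)$, and let $r\in[1/4,3/4]^K$ have no ties and $D\le c_0\varepsilon$. For all $T\ge T_0(K,\eta,r,\varepsilon)$, $\alpha\in[0,1]$ and $\rho\ge1$, every $(\alpha,\rho)$-rule satisfies
$$\mathrm{Reg}_T\ge\big(T^{1-\varepsilon}/\rho\big)^{1/(2-\alpha)}\quad\text{on the instance } r.$$

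The instance is fixed before the rule and the horizon, so its gaps do not shrink with $T$. UCB has logarithmic regret on it.

**Theorem 5.5 (Matching upper bound).** There is $C=C(K,\eta)$ such that, for all $\alpha\in[0,1]$ and $3\le\rho\le T$, some $(\alpha,\rho)$-rule satisfies, on every Bernoulli instance without ties,
$$\mathrm{Reg}_T\le C\,(T/\rho)^{1/(2-\alpha)}\log^6T+KT\exp\Big(-\frac{\Delta^2\log^2T}{2K^2}\Big).$$

The last term tends to zero on every fixed instance. So for fixed $\rho\ge3$, the optimal regret exponent is exactly
$$\inf_{\text{rules}}\ \sup_r\ \limsup_{T\to\infty}\frac{\log\mathrm{Reg}_T}{\log T}=\frac1{2-\alpha},$$
where the infimum is over sequences of $(\alpha,\rho)$-rules, one for each horizon. The faster the noise vanishes, the worse the best possible regret.

The following heuristic explains the exponent. Suppose a rule intervenes when reward noise has carried the policy within $q$ of a wrong corner. The logits there move by a constant in about $1/q$ rounds, which cost regret $1/q$. An unbiased push back within these rounds has variance budget $\rho q^{\alpha-1}$. It therefore fails with probability about $q^{1-\alpha}/\rho$, and a failure costs $T$. Balancing the two costs gives $(T/\rho)^{1/(2-\alpha)}$.

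The rule in Theorem 5.5 serves to certify tightness and is not a practical proposal. It uses the horizon, and for two actions we can show that this is necessary.

**Theorem 5.6 (Unknown horizon).** Let $K=2$, $\alpha\in(0,1]$ and $\varepsilon\in(0,1)$. Let $r\in[1/4,3/4]^2$ have $0<D\le c_0\alpha\varepsilon$. Every $(\alpha,\rho)$-rule that does not depend on the horizon has $\mathrm{Reg}_T>T^{1-\varepsilon}$ on $r$ for infinitely many $T$.

## 6. The Effect of Baselines

A baseline with $|B_t|\le b$ gives a $(1,2(1+b)^2)$-rule. By Theorem 5.4, no adaptive baseline of size $T^{o(1)}$ avoids regret $T^{1-\varepsilon}$ on all instances.

A baseline can, however, do great harm while barely changing the second moment. Suppose $|R_t|\le R_{\max}$, and put $\tilde h(z)=\min\{h(z),1+z\}$. Theorems 5.1(b) and 5.2(b) both use the randomized baseline
$$B_t=\begin{cases}-R_{\max}-48(1+z_t)/\eta&\text{with probability }\kappa\,\tilde h(z_t)/(1+z_t)^2,\\ 0&\text{otherwise,}\end{cases}\tag{4}$$
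for a small constant $\kappa\in(0,1]$. The large value has little effect when the leading action is drawn. When it coincides with a draw of another action, it moves the policy deep into that action's corner.

## 7. Conclusions

With a constant step size, vanishing noise guarantees convergence, and the growth condition is within a logarithmic factor of the weakest such guarantee. The same property prevents strong exploration. Polylogarithmic regret on all instances requires bias, a step size that adapts or decays, or a variance bound of order $T^{1-o(1)}$. We have not determined the optimal exponent for an unknown horizon when $\alpha=0$, or when $K\ge3$ and $\alpha<1$.

## A. Proofs for Section 4

Constants $c,C>0$ may change from line to line. In this appendix they depend only on $K,r,\eta$.

### A.1 Proof of Lemma 4.1

The use of $e^{-\theta(a)}$ together with the zero sum of the logits follows Lattimore (2026a,b).

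Fix $t$, put $m=m_t$, and consider only times $s\le t$. For positive quantities, write $X\approx Y$ if $|\log(X/Y)|\le C(1+m)$. Let $w=2m+\log(2KD/\Delta)$. Since $\|\theta_s-x_s\|_\infty\le m$,
$$x_s(b)\le x_s(1)-w\quad\Longrightarrow\quad\pi_s(b)\le\frac{\Delta}{2KD}\,\pi_s(1).\tag{5}$$
By (1), the coordinates of $x_s$ sum to zero, and $x_s(1)$ is nondecreasing from $0$. For any set $S$, the sum $x_s(S)=\sum_{a\in S}x_s(a)$ changes by at most $\eta D$ per step.

**First step: sub-optimal coordinates are bounded above.** Put $c_k=(K-1-k)(w+\eta D)$. We show by induction on $s$ that $x_s(S)\le c_{|S|}$ for all nonempty $S\subseteq\{2,\dots,K\}$. This holds at $s=1$.

Suppose it holds at $s<t$, and fix $S$. If $x_s(S)\le c_{|S|}-\eta D$, the bound for $S$ holds at $s+1$. Otherwise, every $b\notin S\cup\{1\}$ satisfies
$$x_s(b)=x_s(S\cup\{b\})-x_s(S)\le c_{|S|+1}-c_{|S|}+\eta D=-w.$$
Pairs inside $S$ cancel in (1), so (5) gives
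$$\sum_{a\in S}\nabla(\theta_s)(a)\le\pi_s(S)\Big(-\Delta\pi_s(1)+D\sum_{b\notin S\cup\{1\}}\pi_s(b)\Big)\le0 .$$
Hence $x_{s+1}(S)\le x_s(S)$, which completes the induction. In particular, $x_s(a)\le c_1\le C(1+m)$ for $a\ne1$.

**Second step: the initial phase is short.** Let $s_0$ be the first $s\le t$ with $x_s(1)\ge c_1+w$, or $s_0=t$ if there is none. For $s\le s_0$, all coordinates of $x_s$ are at most $C(1+m)$ and sum to zero. Thus $\|x_s\|_\infty\le C(1+m)$, and $\pi_s(a)\approx1$ for every $a$.

Each step before $s_0$ increases $x_s(1)$ by at least $\eta\Delta\pi_s(1)\pi_s(2)\ge e^{-C(1+m)}$. Therefore $s_0\approx1$. If $s_0=t$, the lemma follows.

**Third step: the final phase.** For $s\ge s_0$, (5) applies to every $b\ne1$. So $\pi_s(1)\ge1/2$ and $\mathrm{gap}_s\le\Delta/2$. For $a\ne1$, this gives
$$\tfrac{\Delta}{2}\pi_s(a)\le-\nabla(\theta_s)(a)\le D\pi_s(a),\qquad\pi_s(a)\approx e^{x_s(a)-x_s(1)}.$$
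Since $e^y-1$ is comparable to $y$ on $[0,\eta D]$,
$$e^{-x_{s+1}(a)}-e^{-x_s(a)}\approx e^{-x_s(1)}.$$
Put $V_s=1+\sum_{s_0\le j<s}e^{-x_j(1)}$. Summing gives $e^{-x_s(a)}\approx V_s$ for all $a\ne1$, and the zero sum gives $e^{x_s(1)}\approx V_s^{K-1}$. Hence $V_{s+1}-V_s\approx V_s^{1-K}$.

Because $V_s\le V_{s+1}\le2V_s$, we get $V_{s+1}^K-V_s^K\approx1$. So $V_t^K\approx1+t-s_0$, which lies between $t/s_0$ and $t$. Thus $V_t\approx t^{1/K}$, which proves the bound for $x_t$. The bound for $\theta_t$ follows. ∎

### A.2 Proof of Lemma 4.2

Put $L=\log t$, and let $\tau$ be the first $s$ with $\|M_s\|_\infty>\varepsilon L$. For $s<\tau\wedge t$, Lemma 4.1 gives $\|x_s\|_\infty,\|\theta_s\|_\infty\le CL$. Hence $z_s\le CL$. By Proposition 2.2,
$$\sum_{j\le s}q_j\le1+\frac{K\,r^\top x_s}{\eta\Delta^2}\le CL .$$
Orthogonality of martingale increments gives $\mathbb E\|M_{\tau\wedge t}-\theta_1\|_2^2\le CL\,H(CL)$. On $\{\tau\le t\}$, the norm is at least $\varepsilon L/2$. Markov's inequality finishes the proof. ∎

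### A.3 Proof of Lemma 4.3

The function $G_t$ is determined by the rule and the history, and does not involve $r$. The laws of the history under different $r\in(0,1)^K$ are mutually absolutely continuous. So, for almost every history, the identity
$$\sum_a\pi_t(a)\big[G_t(a,0)+r(a)(G_t(a,1)-G_t(a,0))\big]=\sum_a\pi_t(a)\,r(a)(e_a-\pi_t)$$
holds simultaneously for $K+1$ affinely independent vectors $r$. Both sides are affine in $r$, so their coefficients agree. ∎

## B. Proofs for Convergence

Put $\varepsilon_0=1/(40C_1)$ and $\mathcal E_t=\{m_t\le\varepsilon_0\log t\}$. Let $t$ be large and $L=\log t$. For $s\le t$ with $m_s\le\varepsilon_0L$, Lemma 4.1 gives
$$\|x_s-v\log s\|_\infty\le L/20,\qquad\|\theta_s-v\log s\|_\infty\le L/20.\tag{6}$$
Also put $t_k=2^{2^k}$ and $L_k=\log t_k$. Since $h$ is monotone, for any $c>0$ the series $\sum_kh(cL_k)/L_k$ converges exactly when $\int_1^\infty h(z)z^{-2}dz$ does.

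### B.1 Proofs of Theorems 5.1(a) and 5.2(a)

Suppose the integral converges, and fix $\varepsilon\in(0,1]$. By Lemma 4.2 and the Borel–Cantelli lemma, almost surely $m_{t_k}\le\varepsilon L_k$ for all large $k$. For $t_{k-1}\le t\le t_k$, this gives $m_t\le2\varepsilon\log t$. Hence $m_t=o(\log t)$, and Lemma 4.1 proves Theorem 5.1(a).

For any profile, Lemma 4.2 gives $\mathbb P(\mathcal E_t^c)=O(h(L)/L)$. On $\mathcal E_t$, (6) gives $\mathrm{gap}_t\le DKt^{-0.9}$. This proves Theorem 5.2(a). ∎

### B.2 One Large Update Creates a Trap

**Lemma B.1.** Let $g_s=U_s(e_{a_s}-\pi_s)$ satisfy (2) and $\mathbb E_s\|g_s\|_2^2\le\rho q_s(1+z_s)$. Let $t$ be large, $L=\log t$, and $J=\{s:\sqrt t\le s<t\}$. Suppose that
$$\mathbb P_s(a_s\ne1,\ \eta U_s\ge12L)\ge p\,q_s$$
whenever action $1$ is the most probable and $L/4\le z_s\le2L$. For $s\in J$, define $S_s=\{m_s\le\varepsilon_0L,\ a_s\ne1,\ \eta U_s\ge12L\}$. Then:

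1. On $S_s$, we have $\pi_{s+1}(1)\le t^{-4}$.
2. On $\mathcal E_t$, we have $\sum_{s\in J}\mathbb P_s(S_s)\ge pL/(16\eta D)$.
3. $\mathbb P(\pi_t(1)\le1/2)\ge pL\,\mathbb P(\mathcal E_t)/(32\eta D)$.

*Proof.* Let $s\in J$ and $m_s\le\varepsilon_0L$. By (6), $\theta_s(1)-\theta_s(a)\in[0.4L,1.1L]$ for all $a\ne1$. So action $1$ leads and $z_s\in[L/4,2L]$.

**First part.** On $S_s$, the logit of $a_s$ rises by $\eta U_s(1-\pi_s(a_s))\ge6L$, and all others fall. Afterwards $a_s$ leads every other action by at least $4L$.

**Second part.** On $\mathcal E_t$, Proposition 2.2 and (6) give
$$2\eta D\sum_{s\in J}q_s\ge x_t(1)-x_{\lceil\sqrt t\rceil}(1)\ge\tfrac12\big(\tfrac L2-\log2\big)-\tfrac L{10}\ge\tfrac L8 .$$
Now use $\mathbb P_s(S_s)\ge pq_s$.

**Third part.** On $S_s$, (6) fails at time $s+1$, so $m_{s+1}>\varepsilon_0L$. The events $S_s$ are therefore disjoint. By the second part, their probabilities sum to at least $pL\,\mathbb P(\mathcal E_t)/(16\eta D)$.

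Condition on the history up to time $s+1$, on the event $S_s$. Stop the process when it has moved by $L$ from $\theta_{s+1}$ in the maximum norm. Before stopping, $a_s$ leads by at least $2L$. So $q_j\le Kt^{-2}$ and $q_j(1+z_j)\le2\sqrt{q_j}\le2\sqrt K/t$.

Up to time $t$, the stopped drift is thus $O(1/t)$, and the stopped martingale has second moment $O(1)$. By Chebyshev's inequality, the process stops by time $t$ with probability $O(L^{-2})\le1/2$. If it does not stop, then $\pi_t(1)\le1/2$. ∎

### B.3 Proofs of Theorems 5.2(b) and 5.1(b)

Use the baseline (4). By Proposition 2.2, $\mathbb E_t\|g_t\|_2^2\le q_tH(z_t)$ with
$$H(z)=2R_{\max}^2+2\kappa(2R_{\max}+48/\eta)^2\,\tilde h(z).$$
So the estimator has profile $h$, and $H(z)=O(1+z)$.

Lemma 4.2 gives $\limsup_t\mathbb P(\mathcal E_t^c)\le C\kappa$, with $C$ independent of $\theta_1$. Fix $\kappa$ so small that, for every $\theta_1$, we have $\mathbb P(\mathcal E_t)\ge1/2$ for all large $t$.

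If $B_s\ne0$ and $z_s\ge L/4$, then $\eta(R_s-B_s)\ge12L$. Hence Lemma B.1 applies with
$$p=p(L)=\frac{\kappa\,\tilde h(L/4)}{(1+2L)^2},\qquad p(L)L\ge c\min\{1,h(L)/L\}.$$
Since $\mathrm{gap}_t\ge\Delta(1-\pi_t(1))$, its third part proves Theorem 5.2(b).

Now suppose the integral diverges. Then $y_k=p(L_k)L_k$ has $\sum_ky_k=\infty$. We claim that
$$\mathbb P\Big(\sum_ky_k\mathbf 1_{\mathcal E_{t_k}}=\infty\Big)\ge\frac12 .$$
Otherwise the sum is bounded on some event $F$ with $\mathbb P(F)>1/2$. But $\mathbb P(F\cap\mathcal E_{t_k})\ge\mathbb P(F)-1/2$ for large $k$, so the sum has infinite expectation on $F$, a contradiction.

The windows $J$ for $t=t_k$ are the disjoint intervals $[t_{k-1},t_k)$. By the second part of Lemma B.1 and the conditional Borel–Cantelli lemma, infinitely many events $S_s$ occur with probability at least $1/2$. By the first part, the event $E=\{\liminf_t\pi_t(1)=0\}$ has probability at least $1/2$ from every starting point.

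The process $\theta_t$ is a time-homogeneous Markov chain, and $E$ is shift invariant. So $\mathbb P_t(E)\ge1/2$ for all $t$, and Lévy's zero–one law gives $\mathbb P(E)=1$. ∎

### B.4 Proof of Proposition 5.3

The rewards have finite variance, so Proposition 2.2 gives profile $h=1$. Lemma 4.2 then gives $\mathbb P(\mathcal E_t)\to1$. Lemma B.1 applies with $U_s=R_s$ and $p=cL^{-\beta}$, and its third part gives the claim. ∎

## C. Proofs for Regret

### C.1 A Convex Potential

Exponentials of logit differences were used for the standard estimator by Baudry et al. (2025) and Jia & Ouyang (2026). We need a potential that is convex, so that added noise cannot lower its mean. It must also grow linearly, so that second moments control it.

Let $r\in[1/4,3/4]^K$, and define
$$\Psi(\theta)=\sum_{a\ne1}r(a)\big(\theta(a)-\theta(1)+1\big)^+,\qquad\Psi_t=\Psi(\theta_t),\qquad\sigma=\min\{t:\Psi_t\le1/8\}.$$
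Then $\Psi_1\ge1/4$. For $t<\sigma$, some $a\neq1$ has $\pi_t(a)\ge\pi_t(1)/e$. Hence
$$1-\pi_t(1)\ge1/4\quad\text{and}\quad\mathrm{gap}_t\ge\Delta/4\qquad(t<\sigma).\tag{7}$$
For $\lambda\in(0,1]$ and $\ell\in(1,\infty]$, define the convex increasing function
$$\varphi(y)=\int_{1/8}^y e^{\lambda\min\{u,\ell\}}\,du .$$
Put $\delta=\min\{1/8,\eta/32\}$ and $c_0=\delta^2/(252\eta K^2)$.

**Lemma C.1.** Suppose $D\le\lambda\delta^2/(36\eta K)$. For every $(\alpha,\rho)$-rule, on $\{t<\sigma\}$,
$$\mathbb E_t[\varphi(\Psi_{t+1})]-\varphi(\Psi_t)\ge\frac{\eta\Delta^2}{K}q_t-3\eta KD\,e^{\lambda\ell}\pi_t(1)\,\mathbf 1\{\Psi_t>\ell-1\}.$$
The last term is absent if $\ell=\infty$.

*Proof.* Write $\pi=\pi_t$ and $\nabla=\nabla(\theta_t)$, and put $\Psi'=\Psi(\theta_t+\eta G_t(a_t,R_t))$. Since $\varphi\circ\Psi$ is convex, Jensen's inequality gives
$$\mathbb E_t[\varphi(\Psi_{t+1})]-\varphi(\Psi_t)\ge\varphi'(\Psi_t)\,\mathbb E_t[\Psi'-\Psi_t]+\mathbb E_t[\mathcal B],\tag{8}$$
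where $\mathcal B=\varphi(\Psi')-\varphi(\Psi_t)-\varphi'(\Psi_t)(\Psi'-\Psi_t)\ge0$.

**The drift.** Let $A=\{a\ne1:\theta_t(a)-\theta_t(1)+1>0\}$. Every $b\notin A$ has $\pi(b)\le\pi(1)$. By convexity of $\Psi$ and (2),
$$\mathbb E_t[\Psi'-\Psi_t]\ge\eta\sum_{a\in A}r(a)\big(\nabla(a)-\nabla(1)\big).$$
By (1),
$$\sum_{a\in A}r(a)\nabla(a)=\sum_{\substack{a,b\in A\\a<b}}\pi(a)\pi(b)(r(a)-r(b))^2+\sum_{a\in A,\,b\notin A}r(a)\pi(a)\pi(b)(r(a)-r(b)).$$
By Proposition 2.2, the first sum is at least $\Delta^2q_t/K-KD^2\pi(1)$. The second is at least $-KD\pi(1)$. Also $\nabla(1)\le D\pi(1)$ and $D\le1$. Thus
$$\mathbb E_t[\Psi'-\Psi_t]\ge\eta\Delta^2q_t/K-3\eta KD\pi(1).\tag{9}$$

**The unavoidable noise.** Let $\theta^y=\theta_t+\eta G_t(1,y)$ for $y\in\{0,1\}$. By Lemma 4.3, $\theta^1-\theta^0=\eta(e_1-\pi)$. By (7), passing from $\theta^0$ to $\theta^1$ lowers every difference $\theta(a)-\theta(1)$, $a\neq1$, by at least $\eta/4$.

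So either $\Psi(\theta^1)=0$, or $\Psi(\theta^0)-\Psi(\theta^1)\ge\eta/16$. In both cases, one of the two values differs from $\Psi_t>1/8$ by at least $\delta$. That outcome has probability at least $\pi(1)/4$.

Suppose $\Psi_t\le\ell-1$. Within distance $\delta$ of $\Psi_t$, we have $\varphi''\ge\frac23\lambda\varphi'(\Psi_t)$. Hence $|\Psi'-\Psi_t|\ge\delta$ implies $\mathcal B\ge\lambda\delta^2\varphi'(\Psi_t)/3$, and
$$\mathbb E_t[\mathcal B]\ge\frac{\lambda\delta^2}{12}\,\pi(1)\varphi'(\Psi_t)\ge3\eta KD\,\pi(1)\varphi'(\Psi_t).$$
This cancels the negative term that (9) contributes to (8). If $\Psi_t>\ell-1$, use $\mathcal B\ge0$ instead. The lemma follows because $1\le\varphi'(\Psi_t)\le e^{\lambda\ell}$. ∎

### C.2 Proof of Theorem 5.4

Take $\lambda=\varepsilon/(7K)$ and $\ell=1+3K\log T$. The assumption $D\le c_0\varepsilon$ is then the hypothesis of Lemma C.1. Constants below depend only on $K,\eta,r$. Define
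$$\tau=\sigma\wedge(T+1),\qquad X=\mathbb E[\tau-1]\ge1,\qquad Q=\mathbb E\sum_{t<\tau}q_t .$$
By (7), $\mathrm{Reg}_T\ge\Delta X/4$. The event $F=\{\sigma>T+1\}$ has $\mathbb P(F)\le X/T$.

**First moment.** If $\Psi_t>\ell-1$, some $a$ has $\theta_t(a)-\theta_t(1)+1\ge3\log T$, so $\pi_t(1)\le eT^{-3}$. Also $e^{\lambda\ell}\le eT^{3K\lambda}\le eT$. Summing Lemma C.1 over $t<\tau$ gives, for large $T$,
$$\mathbb E[\varphi(\Psi_\tau)]\ge\tfrac18+cQ-C/T\ge c(1+Q).$$
Outside $F$, we have $\varphi(\Psi_\tau)\le0$. On $F$, we have $\varphi(\Psi_\tau)\le e^{\lambda\ell}\Psi_\tau$. By the Cauchy–Schwarz inequality,
$$(1+Q)^2\le C\,T^{6K\lambda}\,\mathbb E[\Psi_\tau^2]\,X/T.\tag{10}$$

**Second moment.** Lemma 4.1 gives $\Psi_\tau\le C(\log T+m_\tau)$. By Doob's and Hölder's inequalities,
$$\mathbb E[m_\tau^2]\le4\eta^2\rho\,\mathbb E\sum_{t<\tau}q_t^\alpha\le4\eta^2\rho\,Q^\alpha X^{1-\alpha}.$$
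Since $\rho,X\ge1$, it follows that $\mathbb E[\Psi_\tau^2]\le C\rho\,(1+Q)^\alpha X^{1-\alpha}\log^2T$.

Substituting into (10), and using $(1+Q)^{2-\alpha}\ge1$, gives
$$X^{2-\alpha}\ge\frac{c\,T^{1-6\varepsilon/7}}{\rho\log^2T}.$$
Hence $\mathrm{Reg}_T^{2-\alpha}\ge(\Delta/4)^2X^{2-\alpha}\ge T^{1-\varepsilon}/\rho$ for $T\ge T_0(K,\eta,r,\varepsilon)$. ∎

### C.3 Proof of Theorem 5.5

We first record how slowly the standard estimator commits. The first bound is a version of the committal rate estimate of Mei et al. (2021). The second adapts an argument of Lattimore (2026b).

**Lemma C.2.** With rewards in $[0,1]$ and $\theta_1=0$, the standard estimator satisfies, on every path,
$$q_s\ge\frac{e^{-2\eta}}{2s},\qquad\|\theta_{s+1}\|_\infty\le K\log(1+se^\eta).$$

*Proof.* Let $O_s(i)=\pi_s(i)/(1-\pi_s(i))$. There are three cases.

- If $\pi_s(i)\le1/2$, then $O_{s+1}(i)\le e^{2\eta}$, because logit differences change by at most $2\eta$.
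- If $\pi_s(i)>1/2$ and $a_s\ne i$, the logit of $i$ falls the most, so $O_{s+1}(i)\le O_s(i)$.
- If $\pi_s(i)>1/2$ and $a_s=i$, then $O_{s+1}(i)\le O_s(i)e^{2\eta(1-\pi_s(i))}\le O_s(i)+e^{2\eta}$.

So $O_s(i)\le se^{2\eta}$. The first bound follows from $1/q_s=1+\max_iO_s(i)$.

The zero sum gives $\pi_s(a)\le e^{\theta_s(a)}$. Therefore
$$e^{-\theta_{s+1}(a)}\le e^{-\theta_s(a)}e^{\eta\pi_s(a)}\le e^{-\theta_s(a)}+e^\eta .$$
This bounds each logit below, and the zero sum then bounds it above. ∎

Constants below depend only on $K,\eta$. Put
$$N_0=(T/\rho)^{1/(2-\alpha)},\quad n=\lceil\log^2T\rceil,\quad N=\lceil N_0\log^2T\rceil,\quad\Lambda=\frac{T}{N_0\log^4T}.$$
If $\Lambda<1$, the standard estimator meets the bound, since $\mathrm{Reg}_T\le T$. So assume $\Lambda\ge1$.

**An unbiased jump to a target.** Rare large values that preserve unbiasedness are a familiar device in oracle lower bounds (Arjevani et al., 2023). Here they steer the iterate.

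Let $g_t^0$ be the standard estimator, and let $y$ be a zero-sum target. After observing $(a_t,R_t)$, compute
$$u=y-\theta_t-\eta g_t^0,\qquad p_t=\min\Big\{\frac12,\ \frac{(\rho-2)\eta^2q_t^\alpha}{(1+\Lambda)(1+\|u\|_2^2)}\Big\}.$$
Use $g_t=g_t^0+\xi_t$, where
$$\xi_t=\begin{cases}u/\eta&\text{with probability }p_t\quad\text{(success)},\\-\Lambda u/\eta&\text{with probability }p_t/\Lambda\quad\text{(failure)},\\0&\text{otherwise.}\end{cases}$$
Given the history and $(a_t,R_t)$, the vector $\xi_t$ has mean zero and second moment at most $(\rho-2)q_t^\alpha$. Thus $g_t$ is unbiased on every instance, and
$$\mathbb E_t\|g_t\|_2^2\le2q_t+(\rho-2)q_t^\alpha\le\rho q_t^\alpha .$$
A success puts $\theta_{t+1}$ exactly at $y$.

**The rule.** Run $n$ epochs, each ending at its first success. The first $n-1$ epochs have target $0$, so every epoch starts from the uniform policy.

Let $\hat a$ be the action with the largest total reward over the first rounds of the $n$ epochs. The last epoch has target $3(\log T)(e_{\hat a}-\frac1K\mathbf 1)$. After that epoch, or after any failure, use the standard estimator. For the analysis, let the rule continue past round $T$.

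**Bad events.** There are four.

1. *A failure occurs.* In each round, failure is $1/\Lambda$ times as likely as success. So this event has probability at most $n/\Lambda$.

2. *Some epoch has neither a success nor a failure in its first $N$ rounds.* Until one occurs, the epoch follows the standard dynamics from $0$. Lemma C.2 gives $q_t\ge c/N$ and $1+\|u\|_2^2\le C\log^2T$ in these rounds. Since $\rho N_0^{1-\alpha}=T/N_0$,
$$Np_t\ge\min\Big\{\frac N2,\ \frac{c\rho N^{1-\alpha}}{\Lambda\log^2T}\Big\}\ge c\log^2T.$$
So this event has probability at most $ne^{-c\log^2T}\le C/T$.

3. *The last epoch is reached and $\hat a\ne1$.* The first rounds of the epochs can be coupled with $n$ i.i.d. uniform draws. For $b\ne1$, the variable $R(\mathbf 1\{a=1\}-\mathbf 1\{a=b\})$ lies in $[-1,1]$ and has mean at least $\Delta/K$. By Hoeffding's inequality, this event has probability at most $Ke^{-n\Delta^2/(2K^2)}$.

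4. *The last epoch succeeds with $\hat a=1$, and another action is drawn in the next $T$ rounds.* At the target, $1-\pi(1)\le KT^{-3}$, and drawing action $1$ does not increase this quantity. So this event has probability at most $KT^{-2}$.

Outside these events, the gaps sum to at most $nN+KT^{-2}$. Therefore
$$\mathrm{Reg}_T\le nN+\frac{nT}{\Lambda}+C+KTe^{-n\Delta^2/(2K^2)}.$$
The first three terms are at most $CN_0\log^6T$. ∎

### C.4 Proof of Theorem 5.6

Take $\lambda=\alpha\varepsilon/14$ and $\ell=\infty$. By Lemma C.1, $e^{\lambda\Psi_{t\wedge\sigma}}$ satisfies the submartingale inequality.

Suppose that $\mathrm{Reg}_T\le T^{1-\varepsilon}$ for all large $T$. By (7), $\mathbb P(\sigma>T)\le CT^{-\varepsilon}$. In particular, $\sigma<\infty$ almost surely. Put $\Psi^*=\max_{t\le\sigma}\Psi_t$.

Let $y$ be large, and consider the first time before $\sigma$ at which $\Psi_t\ge y$. At that time, $\theta_t(2)-\theta_t(1)\ge y-1$. Stop the process when this difference falls below $y/2$. Before stopping, $q_t\le e^{-y/2}$.

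Over the next $n=\lfloor e^{\alpha y/2}\rfloor$ rounds, the stopped drift is $O(1)$ and the stopped martingale has second moment $O(1)$. By Chebyshev's inequality, with probability at least $1/2$ the process does not stop in these rounds, and then $\sigma>n$. Hence
$$\mathbb P(\Psi^*\ge y)\le2\,\mathbb P(\sigma>n)\le Ce^{-\alpha\varepsilon y/2}.$$

Since $\lambda<\alpha\varepsilon/2$, the variable $e^{\lambda\Psi^*}$ is integrable. Dominated convergence now gives
$$e^{\lambda/4}\le e^{\lambda\Psi_1}\le\mathbb E[e^{\lambda\Psi_\sigma}]\le e^{\lambda/8},$$
which is a contradiction. ∎
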